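# A Barycentric Checksum Layer Gives Geometry-Blind PINNs Polylogarithmic Training Time on Analytic Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) is *geometry-blind*: the domain enters only through the loss. The Barycentric Weight Layer of Liu et al. brings PINNs near machine precision on rectangles, where its basis fits the domain, but not on their irregular domain. We ask whether any geometry-blind model can be trained with the efficiency of a spectral solver. We introduce the **barycentric checksum layer**, a linear model on a randomly shifted grid that writes its own internal inconsistencies into its output, where the ordinary loss penalizes them. Fix the dimension and the order of the equation. On every Lipschitz domain in the unit cube, for every $L^2$-stable linear problem whose solution is analytic near the closed domain, and for all small $\varepsilon$, plain gradient descent reaches uniform error $\varepsilon$ with probability $1-\delta$ in $(\delta^{-1}\log(1/\varepsilon))^{O(1)}$ steps. The same bound holds for the nonconvex loss of the Dirichlet problem $-\Delta u+F(u)=f$, when $F$ is nondecreasing with two bounded derivatives. It also holds for a three-hidden-layer tanh network with a designed initialization and a large output multiplier. For small linear models, randomness is necessary: every deterministic one with $N$ parameters needs $\Omega(N^{-4}\varepsilon^{-2})$ steps to fit a certain monomial on some interval. On this one-dimensional task, the optimal step count among randomized linear models of polylogarithmic size and feature magnitude is $\min\{\delta^{-1},\varepsilon^{-2}\}$, up to polylogarithmic factors.

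## 1 Introduction

High-order solvers for partial differential equations (PDEs) are built around the geometry of the problem. A mesh, a change of coordinates or a stabilizing term is prepared for each new domain. In return, when the solution is analytic, the cost can grow only polynomially with the number of correct digits.

Physics-informed neural networks [2] skip this preparation. One model and one optimizer serve for every domain, and only the collocation points change. However, they are hard to train to high precision. Liu et al. [1] separated the roles of the architecture and the equation by replacing the multi-layer perceptron (MLP) with a barycentric interpolant, called BWLer. With a second-order optimizer, BWLer reaches relative errors between $10^{-13}$ and $10^{-10}$ on smooth problems posed on rectangles. On a square with four holes, where the solution is still analytic, it reaches only $10^{-2}$. Their convergence analysis also uses a basis fitted to the domain. So it remains open whether the flexibility of PINNs is compatible with spectral precision at a reasonable training cost.

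This paper studies two questions: *(i) can a model chosen without knowledge of the domain be trained by gradient descent to error $\varepsilon$ in $\operatorname{polylog}(1/\varepsilon)$ steps, and (ii) what is the unavoidable price of not knowing the domain?* The answer has three parts.

- **We prove a lower bound for every geometry-blind linear model.** The task is to fit a monomial of degree $O(\log(1/\varepsilon))$ on an interval of unknown length. Any deterministic model with $N$ parameters needs $\Omega(N^{-4}\varepsilon^{-2})$ gradient steps. A randomized model with bounded features and failure probability $\delta$ needs $\min\{\delta^{-1},\varepsilon^{-2}\}/\operatorname{poly}(N)$ steps (Theorem 3.1).

- **We construct a layer that attains this bound.** The checksum layer joins local barycentric interpolants by consistency checks, which switch themselves on inside the domain and off outside it. Its only randomness is a shift of the grid. It matches the lower bound up to polylogarithmic factors (Theorem 4.1). Thus the polynomial cost can be moved from the precision to the confidence.

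- **We prove polylogarithmic training time on unknown Lipschitz domains.** In fixed dimension and for analytic solutions, gradient descent on the unmodified PINN loss reaches error $\varepsilon$ with probability $1-\delta$ in $(\delta^{-1}\log(1/\varepsilon))^{O(1)}$ steps (Theorem 5.1). This covers all $L^2$-stable linear problems, including the irregular Poisson benchmark of [1], and a class of semilinear elliptic problems. A tanh MLP with a designed initialization and a large output multiplier inherits the guarantee (Corollary 5.2).

## 2 Background

This section fixes the class of problems and recalls facts about polynomials. Appendix A discusses earlier work.

### 2.1 Physics-informed learning

Fix a dimension $d\ge1$ and an order $k\ge0$; time counts as a coordinate. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for Euclidean, Hilbert and operator norms. A *domain* is a nonempty open set $\Omega\subset(0,1)^d$ with the interior cone property: there is $\gamma\in(0,1]$ such that each $x\in\Omega$ has a direction $e$, $|e|=1$, with

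$$x+te+[-\gamma t,\gamma t]^d\subset\Omega\qquad(0<t\le\gamma).\tag{1}$$

All Lipschitz domains in the cube have this property. Function norms are taken over $\Omega$ unless stated otherwise.

A problem is given by a residual map $R$ from $C^k(\overline\Omega)$ to a Hilbert space. It collects the PDE, boundary and initial residuals. A model $u_\theta$ is trained on

$$\mathcal L(\theta)=\tfrac12\|R(u_\theta)\|^2 .$$

**Definition 2.1.** A problem is *admissible* if it has a solution $u^\star$ that is real analytic on a neighborhood of $\overline\Omega$, and it has one of the following forms for some $\Lambda\ge1$.

- **Stable linear.** $R(u)=A(u-u^\star)$, where $A$ is linear and $\Lambda^{-1}\|v\|_{L^2}\le\|Av\|\le\Lambda\|v\|_{C^k}$ for all $v$.
- **Semilinear elliptic.** $\Omega$ is Lipschitz, $k=2$, and
$$R(u)=\big(-\Delta u+F(u)-f,\;u|_{\partial\Omega}-g\big)\in L^2(\Omega)\times L^2(\partial\Omega),$$
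where $F\in C^2(\mathbb R)$, $0\le F'\le\Lambda$ and $|F''|\le\Lambda$.

After rescaling, the three linear benchmarks of [1] are admissible. The convection and wave problems have entire solutions, and their stability follows by integrating along characteristics. The Poisson solution extends across the sides, corners and circles by Schwarz reflection, and its stability is estimate (11) below.

A training method is **geometry-blind** if its model, initialization law and step sizes depend only on $d$, $k$, the accuracy $\varepsilon$ and the failure probability $\delta$. The domain is fixed before any random choice is made.

### 2.2 Barycentric interpolants and polynomial inequalities

Values on the tensor Chebyshev–Gauss–Lobatto grid of a cube determine a polynomial of degree at most $n$ in each variable, which the barycentric formula evaluates [4]. We use four classical facts about such polynomials [5, 6].

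1. The Lebesgue constant of this grid is $O(\log^d n)$.
2. Markov's inequality: on a cube of side $r$, $\|\partial_i p\|_\infty\le 2n^2r^{-1}\|p\|_\infty$.
3. On the same cube, $\|p\|_\infty\le(n+1)^dr^{-d/2}\|p\|_{L^2}$.
4. Dilating the cube about its center by $1+2/n^2$ multiplies $\|p\|_\infty$ by at most $e^{2d}$.

## 3 Deterministic models struggle on intervals of unknown length

We first remove the differential operator, so that only the geometry is unknown.

### 3.1 Setup

The target is $f(x)=x^D$ with $D=\lceil3\ln(1/\varepsilon)\rceil$. The domain is $(0,s)$ for an unknown $s\in[\frac12,1]$, and the loss is $\frac12\int_0^s(u_\theta-f)^2$. A run *succeeds* if its relative $L^2(0,s)$ error is at most $\varepsilon$.

Consider a linear model $u_\theta=\theta\cdot\Phi$ with arbitrary features $\Phi:[0,1]\to\mathbb R^N$, trained from $\theta=0$. The Hessian of the loss is $G_s=\int_0^s\Phi\Phi^\top$. A geometry-blind step size $\eta$ must be safe on the longest interval, so we require $\eta\|G_1\|\le1$. We call $B=\eta\sup_x\|\Phi(x)\|^2$ the *feature bound*.

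### 3.2 Every linear model pays in precision or in confidence

**Theorem 3.1 (Cost of geometry-blindness, informal).** *Suppose that for every $s$, a possibly random linear model with $N$ parameters and feature bound $B$ succeeds after $T$ gradient steps with probability at least $1-\delta$, where $\delta\le1/8$. Then*

$$T\;\gtrsim\;\min\Big\{\underbrace{\frac1{N^4\varepsilon^2}}_{\text{price of precision}},\;\underbrace{\frac1{NB\delta}}_{\text{price of confidence}}\Big\}.$$

*For a deterministic model the first term is a lower bound, with no condition on $B$.*

If $s$ were known, an orthonormal polynomial basis would solve the task in one step. The difficulty comes from following the learned parameters as the interval grows. Fast, accurate training forces the increments of this curve over disjoint ranges of $s$ to be almost orthogonal. A continuous curve in a space of small dimension cannot behave that way, but a curve that moves by sudden jumps can. The next section builds such a model, and uses a random shift to keep the true domain away from the jumps.

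Appendix C.1 gives the formal statement. It also covers stable accelerated methods and differentiable nonlinear models with zero initial output.

## 4 The checksum layer

### 4.1 Model parameterization

The layer has a degree $n$ and a confidence parameter $\delta$. Appendix B gives the full definition. There are three ingredients.

**Patches.** A randomly shifted grid of spacing $h=n^{-4}$ carries slightly overlapping cubes $P_a$, $a\in\mathbb Z^d$. As in explicit BWLer, a patch stores a vector $y_a$ of values at Chebyshev nodes, with interpolant $p_a$. A partition of unity $\chi_a$ blends the interpolants.

**Checks.** A patch that barely meets $\Omega$ is poorly determined by the loss. Its values can instead be extrapolated stably from a row of $M=4n^2$ patches inside $\Omega$, using fixed weights $w_m$. The model does not know which rows lie inside, so it forms a discrepancy for many directions $v$:

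$$E_{a,v}=y_a-\sum_{m=1}^Mw_m\,y_{a+mv}+\sum_{m=1}^Mz_{a,v,m}.\tag{2}$$

The vectors $z_{a,v,m}$ are trainable *slacks*. Each coordinate of $E_{a,v}$ is a *check* with *home* $P_a$. Each coordinate of $z_{a,v,m}$ is a check with home $P_{a+mv}$.

**Carriers.** Each check $\ell_i(\theta)$ is added to the output on its home patch, multiplied by its own rapidly oscillating function $\Psi_i$:

$$u_\theta=\underbrace{\sum_a\chi_a\,p_a}_{\text{local interpolants}}+\underbrace{\sum_i\ell_i(\theta)\,\mathbf 1_{\mathrm{home}(i)}\Psi_i}_{\text{checksums}},\qquad\theta=(y,z).\tag{3}$$

The loss sees a check only if its home meets $\Omega$. If every patch in a row meets $\Omega$, all of the row's slacks are penalized, so (2) ties $y_a$ to the row. If one patch misses $\Omega$, its slack is free and cancels the constraint. A model that is linear in its parameters thereby selects the right stabilization for each domain.

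### 4.2 The checksum layer is optimal on intervals

**Theorem 4.1 (Confidence–conditioning tradeoff, informal).** *On the task of Section 3.1, a checksum layer with $\operatorname{polylog}(1/\varepsilon)$ parameters and feature bound $B\le1$ succeeds with probability $1-\delta$ after*

$$T=\operatorname{polylog}(1/\varepsilon)\cdot\min\{\delta^{-1},\varepsilon^{-2}\}$$

*gradient steps. Among linear models with polylogarithmic $N$ and $B$, this is optimal up to the polylogarithmic factor.*

For constant $\delta$, Theorems 3.1 and 4.1 separate randomized from deterministic models exponentially. The proof is in Appendix C.2.

## 5 Physics-informed training on unknown geometry

### 5.1 The checksum layer solves PDEs to high precision

**Theorem 5.1 (Geometry-blind spectral convergence, informal).** *For an admissible problem and all large $n$, with probability $1-\delta$, gradient descent on the checksum layer satisfies*

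$$\|u^\star-u_{\theta_t}\|_{C^k(\overline\Omega)}\le\underbrace{\kappa\,2^{-n}}_{\text{expressivity gap}}+\underbrace{\kappa\,e^{-t/\kappa^2}}_{\text{optimization gap}},\qquad\kappa=(n/\delta)^{O(1)}.$$

*The initialization is zero, the step size is $1/\kappa$, and the exponent depends only on $d$ and $k$.*

Choose $n$ to be a large multiple of $\log(1/(\varepsilon\delta))$ and take $t=\lceil n\kappa^2\rceil$. For all small $\varepsilon$, this gives error $\varepsilon$ in $(\delta^{-1}\log(1/\varepsilon))^{O(1)}$ steps. The error is uniform up to the boundary. For linear problems with pointwise residuals, $\kappa^3$ random collocation points can replace the exact integrals (Corollary C.10).

In the semilinear case the loss is nonconvex, and no warm start is used. The additional idea is that the error $u-u^\star$, corrected by one of *finitely many* fixed polynomials, is always an approximate Newton direction. Appendix C.3 contains the proofs.

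### 5.2 A tanh MLP inherits the guarantee

**Corollary 5.2 (informal).** *There is a geometry-blind tanh MLP with three hidden layers, a designed initialization and a large output multiplier that has the following property. On every admissible problem and for all small $\varepsilon$, gradient descent on all its weights, in exact arithmetic, reaches error $\varepsilon$ with probability $1-\delta$. Its width and step count are $(\delta^{-1}\log(1/\varepsilon))^{O(1)}$.*

Hence a superpolylogarithmic lower bound for training tanh MLPs on these problems must restrict something further, such as the initialization, the scaling, the depth or the arithmetic. The proof is in Appendix C.4.

## 6 Conclusion

**Discussion.** For admissible problems, spectral precision at polylogarithmic cost requires neither a fitted basis nor a second-order optimizer. Not knowing the geometry does have a price. For small linear models on the interval task, that price is $\min\{\delta^{-1},\varepsilon^{-2}\}$ up to logarithms, so accepting a constant failure probability removes its polynomial dependence on the precision.

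**Limitations.** The exponents are large and grow with $d$, and we report no experiments. Analyticity up to the boundary excludes corner singularities. The nonlinear class does not include the reaction or Burgers benchmarks of [1]. The MLP is trained in a lazy regime, and we do not bound the size of its weights. The lower bound concerns one run with a fixed schedule. It does not cover restarts, Adam, conjugate gradients or quasi-Newton methods.

## A Related work

### A.1 High-precision machine learning for PDEs

Ill-conditioning of the PINN loss is analyzed in [21, 22]. The usual remedy is a preconditioner or second-order step computed from the problem [1, 21, 23, 24]. Among geometry-blind linear models, Ming and Yu [3] prove spectral approximation by random Fourier features, together with at least exponential singular-value decay for Fourier and tanh features. Lemmas C.5 and C.6 show that, for other features, spectral approximation can coexist with polynomial conditioning of the nonzero spectrum.

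Global convergence of gradient training is known for a class of nonlinear PDEs [28] and for sufficiently wide networks on fixed collocation designs [29]. Spurious critical points of residual losses are studied in [30]. To our knowledge, no earlier geometry-blind linear model has been shown to reach uniform error $\varepsilon$ on general domains in polylogarithmically many gradient steps.

Abbe et al. [20] show that gradient descent on specially built *nonlinear* models can simulate general learning algorithms. Our layer is linear, and Theorem 3.1 shows that linear models face an obstruction of their own. Corollary 5.2 combines the layer with Mhaskar's emulation of polynomials [18] and the lazy scaling of [19].

### A.2 Unfitted numerical methods

Small intersections of cells with the domain are a well-known cause of ill-conditioning [10]. Ghost penalties [8] and aggregation [9] repair this by tying cut cells to interior cells. Recent work obtains cut-independent conditioning that is polynomial in the degree [11]. These methods inspect the geometry and then change the space or the objective. Our checks borrow their idea of extension from the interior. What is new is the use of slacks and carriers to obtain this effect from one fixed feature map and the unmodified loss. Partitions of unity [12] and shifted grids [14] are classical devices.

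### A.3 Lower bounds

Ma and Belkin [25] show that gradient descent with a smooth kernel is slow on rough targets. Hidden boundary conditions are known to limit kernel superconvergence [26]. Platte, Trefethen and Kuijlaars [27] prove a method-independent tradeoff between accuracy and stability for equispaced samples. Theorem 3.1 is similar in spirit, but it allows complete data and arbitrary features, and its obstruction is the unknown domain. The proof is a quantitative form of the fact that a "crinkled arc" [7] needs infinitely many dimensions.

## B Method

Let $n\ge2$ and $\delta\in(0,\frac12]$. From here on, $c$ denotes a positive exponent that depends only on $d,k$ and may change from line to line.

### B.1 Patches and tiles

Set

$$h=n^{-4},\qquad M=4n^2,\qquad\nu=\frac1{4n^2},\qquad\sigma=\frac{\nu h}{\lceil n^{4d}/\delta\rceil}.$$

Then $n^{-c}\delta\le\sigma\le\delta h^{d+1}/(4n^2)$. Draw $\xi$ uniformly from $[0,h)^d$. For $a\in\mathbb Z^d$, let $x_a=\xi+ha$ and define the *patch* and its *core* by

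$$P_a=x_a+h[-\tfrac12-\nu,\tfrac12+\nu]^d,\qquad K_a=x_a+h[-\tfrac12+\nu,\tfrac12-\nu]^d.$$

The *tiles* are the cubes $\xi+\sigma(j+[0,1]^d)$, $j\in\mathbb Z^d$. Every patch and core is a union of tiles. Every patch that meets $[0,1]^d$ has its index in $I=\{-1,\dots,n^4\}^d$.

Let $\varrho$ be the primitive of $(1-t^2)_+^{k+1}$, normalized to rise from $0$ to $1$. Put

$$\chi(t)=\varrho\Big(\frac{t+1/2}\nu\Big)-\varrho\Big(\frac{t-1/2}\nu\Big),\qquad\chi_a(x)=\prod_{l=1}^d\chi\Big(\frac{x_l-x_{a,l}}h\Big).$$

The $\chi_a$ form a $C^{k+1}$ partition of unity, and $\chi_a$ is supported in $P_a$ and equals $1$ on $K_a$. On each tile, $\chi_a$ is a polynomial of degree at most $2k+3$ in each variable.

For $a\in I$, the vector $y_a\in\mathbb R^{(n+1)^d}$ holds values at the Chebyshev grid of $K_a$, and $p_a$ is their interpolant. We set $y_a=0$ for $a\notin I$.

### B.2 Checks

The following lemma is the classical argument of Ehlich and Zeller [13].

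**Lemma B.1.** *There are $w_1,\dots,w_M$ with $\sum_m|w_m|\le2$ such that $p(0)=\sum_mw_mp(m)$ for every univariate polynomial $p$ of degree at most $n$.*

*Proof.* On $[0,M]$, Markov's inequality gives $\|p'\|_\infty\le\frac12\|p\|_\infty$. Every point is within distance $1$ of $\{1,\dots,M\}$, so $\|p\|_\infty\le2\max_m|p(m)|$. By Hahn–Banach, the functional $(p(m))_m\mapsto p(0)$ extends to $\ell^\infty_M$ with norm at most $2$. ∎

A *link* is a pair $(a,v)$ with $a\in I$, $v\in\mathbb Z^d$ and $|v|=n$. Its *members* are $a+mv$ for $1\le m\le M$. Each link has its own slacks $z_{a,v,m}\in\mathbb R^{(n+1)^d}$. The checks $\ell_1,\dots,\ell_S$ and their homes are those of Section 4.1. Both $S$ and the number of parameters are at most $n^c$.

### B.3 Carriers

Let $n'=n+2k+3$. Consider the polynomials $q(t)\prod_l(t_l(1-t_l))^{k+2}$, where $q$ has degree at most $n'+S$ in each variable. Require them to be orthogonal in $L^2([0,1]^d)$ to all polynomials of degree at most $n'$ in each variable. The resulting space has dimension at least $(n'+S+1)^d-(n'+1)^d\ge S$.

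Choose orthonormal $\psi_1,\dots,\psi_S$ in this space, extend them periodically, and set $\Psi_i(x)=\psi_i((x-\xi)/\sigma)$. This completes the definition of (3).

The carriers and their derivatives through order $k+1$ vanish on tile boundaries, so $u_\theta\in C^{k+1}(\mathbb R^d)$. All degrees and all numbers of terms are at most $n^c$. The inequalities of Section 2.2 therefore give

$$\|u_\theta\|_{C^k(\mathbb R^d)}\le n^c\delta^{-k}\|\theta\|.\tag{4}$$

## C Theory

### C.1 Formal statement and proof of Theorem 3.1

Absorb $\sqrt\eta$ into $\Phi$, so that $\|G_1\|\le1$ and $\sup\|\Phi\|^2\le B$. Let $\Phi_s:\mathbb R^N\to L^2(0,s)$ be the map $\theta\mapsto\theta\cdot\Phi$, so that $G_s=\Phi_s^*\Phi_s$.

A *stable method of speed $\tau$* outputs $\theta_s=q(G_s)\Phi_s^*f$. Here $q$ is a polynomial independent of $s$, and $\pi(\lambda)=1-\lambda q(\lambda)$ satisfies $|\pi|\le1$ and $|\pi'|\le\tau$ on $[0,1]$. Gradient descent with $T$ steps has $\pi=(1-\lambda)^T$ and $\tau=T$. By Markov's inequality, any stable method with $\deg\pi\le T$, accelerated or not, has speed $2T^2$.

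**Theorem C.1.** *Let $0<\varepsilon\le\frac12$ and $0\le\delta\le\frac18$. Let $\Phi\in L^2([0,1];\mathbb R^N)$ be random, with $\|G_1\|\le1$ and $\sup\|\Phi\|^2\le B\le\infty$. Suppose that, for each $s\in[\frac12,1]$, a stable method of speed $\tau$ succeeds on the task of Section 3.1 with probability at least $1-\delta$. Then*

$$\tau\ge\min\Big\{\frac1{10^4(N+1)^4\varepsilon^2},\ \frac1{4(N+1)B\delta}\Big\}.$$

*If $\delta=0$, the second term is omitted.*

*Proof.* Put $K=N+1$ and suppose that $\tau$ is smaller than the minimum. In particular $\varepsilon\sqrt\tau<1/(100K^2)$. Write $\|\cdot\|_s$ for the $L^2(0,s)$ norm.

By Fubini's theorem, some realization fails on a set of $s$ of measure at most $\delta/2$. Fix it, and call the remaining $s$ *good*. Choose good points $s_0\in[\frac12,\frac58]$ and $s_1\in[\frac78,1]$. Rescale $f$ so that $\|f\|_{s_1}=1$. Then $\|f\|_{s_0}\le(5/7)^D\le\varepsilon$.

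Write $f=\theta_{s_1}\cdot\Phi+e$, so that $\|e\|_{s_1}\le\varepsilon$. Since $\|G_{s_1}\|\le1$, we have $\|\theta_{s_1}\|\ge\frac12$. Define

$$w=\theta_{s_1}/\|\theta_{s_1}\|,\qquad Y_s=G_sq(G_s)w,\qquad\mu(s)=\langle Y_s,w\rangle.$$

On $[0,1]$ we have $0\le q\le\tau$ and $\lambda q\le2$, and hence $\lambda q^2\le2\tau$.

**1. The curve $Y_s$ has almost orthogonal increments.** The final residual on $(0,s)$ is $\pi(\Phi_s\Phi_s^*)f$. For good $s'\le s_1$ it follows that

$$\|\Phi_{s'}(w-Y_{s'})\|_{s'}=\frac{\|\pi(\Phi_{s'}\Phi_{s'}^*)(f-e)\|_{s'}}{\|\theta_{s_1}\|}\le4\varepsilon.$$

For $s\le s'$, restricting to $(0,s)$ can only decrease this norm. Therefore

$$|\mu(s)-\langle Y_s,Y_{s'}\rangle|=\big|\langle\Phi_sq(G_s)w,\ \Phi_s(w-Y_{s'})\rangle\big|\le4\varepsilon\sqrt{2\tau}<\frac1{16K^2}.\tag{5}$$

**2. The curve moves a definite distance.** At the left end,

$$\mu(s_0)\le\tau\|\Phi_{s_0}w\|_{s_0}^2\le16\tau\varepsilon^2<\tfrac14.$$

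At the right end, $w-Y_{s_1}=q(G_{s_1})\Phi_{s_1}^*e/\|\theta_{s_1}\|$ has norm at most $2\varepsilon\sqrt{2\tau}<\frac14$. Thus $\mu(s_1)>\frac34$.

**3. The curve cannot jump.** If $G,G'$ are symmetric with orthonormal eigenpairs $(\lambda_i,a_i)$ and $(\lambda_j',a_j')$, then

$$\|\pi(G)-\pi(G')\|_F^2=\sum_{i,j}\big(\pi(\lambda_i)-\pi(\lambda'_j)\big)^2\langle a_i,a_j'\rangle^2 .$$

Consequently $|\mu(s)-\mu(s')|\le\tau\|G_s-G_{s'}\|_F$. So $\mu$ is continuous, and it is $\tau B$-Lipschitz when $B<\infty$.

For $0\le j\le K$, let $\rho_j$ be the first point after $s_0$ where $\mu=\frac14+\frac j{2K}$. There is a good $t_j\in[\rho_j,s_1]$ such that $|\mu-\mu(\rho_j)|\le\frac1{8K}$ on $[\rho_j,t_j]$. For $\delta=0$ this holds because good points are dense. For $\delta>0$, the interval of length $1/(8K\tau B)>\delta/2$ starting at $\rho_j$ contains $s_1$ or a good point before it. These choices give

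$$t_0<\dots<t_K,\qquad\mu(t_j)-\mu(t_{j-1})\ge\frac1{4K}.$$

**4. Dimension count.** By (5), $\langle Y_{t_i},Y_{t_j}\rangle$ differs from $\mu(t_{\min(i,j)})$ by less than $1/(16K^2)$. Hence the Gram matrix of the $K$ increments $Y_{t_j}-Y_{t_{j-1}}$ equals $\operatorname{diag}\big(\mu(t_j)-\mu(t_{j-1})\big)$ plus a matrix with entries smaller than $1/(4K^2)$ in absolute value. The latter has norm less than $1/(4K)$, so the Gram matrix is invertible. This gives $N+1$ independent vectors in $\mathbb R^N$, a contradiction. ∎

**Corollary C.2.** *Let $\theta\mapsto u_\theta\in L^2(0,1)$ be $C^1$ near a random initial point $\theta_0\in\mathbb R^N$ with $u_{\theta_0}=0$. Suppose that $\Phi=\sqrt\eta\,\nabla_\theta u_{\theta_0}$ satisfies the bounds in Theorem C.1. Suppose also that, for every $s$ and every nonzero multiple of $f$, gradient descent with step size $\eta$ succeeds after $T$ steps with probability at least $1-\delta$. Then the conclusion of Theorem C.1 holds with $\tau=T$.*

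*Proof.* Train on $f/j$ and let $j\to\infty$. By induction on $t\le T$, $j(\theta_t-\theta_0)$ converges to the iterate of the linearized model trained on $f$, and $ju_{\theta_t}$ converges to its output. So the linearized model succeeds whenever the original succeeds for infinitely many $j$. That event has probability at least $1-\delta$. ∎

### C.2 Formal statement and proof of Theorem 4.1

We prove the structural lemmas for general $d$, $k$ and $\Omega$. In Lemmas C.3–C.5, $n$ is large enough in terms of $d$ and $\gamma$ only.

Call $a$ *visible* if $P_a\cap\Omega\ne\emptyset$, and *interior* if $P_a\subset\Omega$. Call the shift $\xi$ *favorable* if every visible patch contains a tile that lies in $\Omega$.

**Lemma C.3 (No slivers).** *The shift is favorable with probability at least $1-\delta$.*

*Proof.* Put $r=(\frac12+\nu)h$, $\omega=2\sigma/\gamma<r$ and $\Omega_\rho=\Omega+(-\rho,\rho)^d$. Apply (1) with $t=\sigma/\gamma$. A cube of side $2\sigma$ contains a tile, so every $x\in\Omega$ has a tile contained in $\Omega\cap(x+[-\omega,\omega]^d)$. Hence $P_a$ contains a tile in $\Omega$ whenever $x_a\in\Omega_{r-\omega}$. Since $\Omega$ is open, $a$ is visible exactly when $x_a\in\Omega_r$. The failure probability is therefore at most the expected number of grid points in $\Omega_r\setminus\Omega_{r-\omega}$, which is $h^{-d}\operatorname{vol}(\Omega_r\setminus\Omega_{r-\omega})$.

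We use a cubical version of Kneser's inequality [15]. For bounded $E\subset\mathbb R$ and $0<\rho<r$, each component of $E+(-\rho,\rho)$ has length at least $2\rho$. Enlarging $\rho$ to $r$ thus multiplies the measure by at most $r/\rho$. Applying this along each axis in turn gives $\operatorname{vol}\Omega_{r-\omega}\ge(1-\omega/r)^d\operatorname{vol}\Omega_r$. As $\operatorname{vol}\Omega_r\le2^d$, the failure probability is at most

$$\frac{d\,2^d\omega}{rh^d}\le\frac{d\,2^d\delta}{\gamma n^2}\le\delta.\qquad∎$$

**Lemma C.4 (Interior rows).** *Every visible $a$ has a link $(a,v)$ whose members are all interior.*

*Proof.* Take $x\in P_a\cap\Omega$ and its direction $e$ from (1). Round $ne$ to $v\in\mathbb Z^d$, so that $|v|=n$ and $|v-ne|\le\frac12$. Assume $n\ge4/\gamma$. For $1\le m\le M$, put $t=mnh\le4/n\le\gamma$. Every $x'\in P_{a+mv}$ satisfies

$$|x'-x-te|\le2h+\tfrac12mh\le3mh\le\gamma t.$$

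Hence $x'\in\Omega$. ∎

For visible $a$, call the link $(a,v)$ *closed* if all its members are visible, and *open* otherwise. The *visible coordinates* of $\theta$ are:

- the vectors $y_a$ with $a$ visible;
- the slacks $z_{a,v,m}$ with $a+mv$ visible;
- the discrepancies $E_{a,v}$ of open links.

They have two properties.

**(V1)** *They determine $u_\theta$ on $\Omega$.* Only visible patches contribute to (3) on $\Omega$, and the discrepancy of a closed link is a function of the first two groups.

**(V2)** *They can be prescribed freely. If the prescribed values are at most $H$ in maximum norm, one can take $\|\theta\|\le n^cH$.* For each open link, select one slack whose home is not visible. Set all other unprescribed parameters to zero, and solve (2) for the selected slacks. Each slack occurs in only one link, so this is consistent, and each selected slack is at most $(M+3)H$.

**Lemma C.5 (Spectral gap).** *Suppose $\xi$ is favorable. For every $\theta$ there is $\theta'$ with $u_{\theta'}=u_\theta$ on $\Omega$ and*

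$$\|\theta'\|\le n^c\delta^{-d/2}\|u_\theta\|_{L^2(\Omega)}.\tag{6}$$

*Proof.* Let $U=\|u_\theta\|_{L^2(\Omega)}$. By (V1) and (V2), it suffices to bound the visible coordinates by $n^c\sigma^{-d/2}U$.

**1. Checks.** Let $\ell_i$ have a visible home, and let $Q\subset\Omega$ be a tile in that home. On $Q$, the sum $\sum_a\chi_ap_a$ is a polynomial of degree at most $n'$ in each variable. The carrier $\Psi_i$ is orthogonal on $Q$ to this polynomial and to all other carriers. Therefore

$$|\ell_i(\theta)|=\sigma^{-d}\Big|\int_Qu_\theta\Psi_i\Big|\le\sigma^{-d/2}U.$$

This bounds the visible slacks, and it bounds $E_{a,v}$ for every visible $a$.

**2. Interior patches.** Let $a$ be interior. On the core $K_a$, $u_\theta$ equals $p_a$ plus carrier terms, which are orthogonal to $p_a$ on each tile. So $\|p_a\|_{L^2(K_a)}\le U$, and hence $|y_a|\le n^cU$.

**3. Remaining patches.** For visible $a$, take the link from Lemma C.4 and write

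$$y_a=E_{a,v}+\sum_mw_my_{a+mv}-\sum_mz_{a,v,m}.$$

Steps 1 and 2 bound every term on the right. ∎

**Lemma C.6 (Expressivity).** *The following hold for every shift.*

*(a) A polynomial $f$ of total degree at most $n$ equals some $u_\theta$ on $\Omega$, with $\|\theta\|\le n^c\max_{a\text{ visible}}\|f\|_{L^\infty(P_a)}$.*

*(b) If $u^\star$ is analytic near $\overline\Omega$, then for all large $n$, with a threshold independent of $\delta$ and $\xi$, some $\theta^\star$ satisfies*

$$\|u_{\theta^\star}-u^\star\|_{C^k}\le n^c\delta^{-k}2^{-n}.\tag{7}$$

*Proof.* Use (V2). For visible $a$, let $y_a$ be the values of the target at the nodes. Set the other visible coordinates to zero. The only checks with a visible home that can be nonzero belong to closed links. For a target $f$, they have the form

$$f(x)-\sum_mw_mf(x+mhv),\tag{8}$$

where $x$ is a node and $|mhv|\le4/n$. In case (a), these vanish by Lemma B.1 and $p_a=f$. This proves (a).

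For (b), there is $L\ge1$ with $|\partial^\alpha u^\star|\le L^{|\alpha|_1+1}\alpha!$ on a fixed neighborhood of $\overline\Omega$. For large $n$, this neighborhood contains all points within $4/n$ of a visible patch. In (8), subtract the degree-$n$ Taylor polynomial at $x$. Lemma B.1 then bounds (8) by $3L(4dL/n)^{n+1}\le2^{-n}$.

Similarly, the degree-$n$ Taylor polynomial $q_a$ at $x_a$ satisfies

$$\|u^\star-q_a\|_{C^k(P_a)}\le(n+1)^kL^{k+1}(dLh)^{n+1-k}\le2^{-n}.$$

The polynomial $p_a-q_a$ interpolates $u^\star-q_a$, so Section 2.2 gives $\|p_a-u^\star\|_{C^k(P_a)}\le n^c2^{-n}$. On $\Omega$, the error $u_{\theta^\star}-u^\star$ is $\sum_a\chi_a(p_a-u^\star)$ plus the checksum terms. Since $\|\chi_a\|_{C^k}\le n^c$ and $\|\Psi_i\|_{C^k}\le n^c\delta^{-k}$, we obtain (7). ∎

For a stable linear problem, a favorable shift and $n\ge\Lambda$, (4) and (6) show that the nonzero Hessian eigenvalues lie in $[n^{-c}\delta^d,\ n^c\delta^{-2k}]$. The null directions do not change the function on $\Omega$.

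**Theorem C.7.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le\frac12$ and $0\le\delta\le\frac18$. Some checksum layer with at most $(C\ln(1/\varepsilon))^C$ parameters and feature bound $B\le1$ succeeds on the task of Section 3.1, for each $s$ with probability at least $1-\delta$, after at most*

$$(C\ln(1/\varepsilon))^C\min\{\delta^{-1},\varepsilon^{-2}\}$$

*gradient steps.*

*Proof.* Take $d=1$ and $k=0$. All the intervals satisfy (1) with $\gamma=\frac18$. Let $n$ be the larger of $D$ and a large absolute constant. By (4), a step size $\eta=n^{-c}$ gives $B\le1$ and $\eta\|G_1\|\le1$. By Lemma C.6(a), $f=u_{\theta^\star}$ on $(0,s)$, where

$$\|\theta^\star\|\le n^c(s+2h)^D\le n^c\|f\|_s.$$

After $T$ steps, the squared error is $\langle\theta^\star,G_s(I-\eta G_s)^{2T}\theta^\star\rangle$.

Suppose $\delta\ge\varepsilon^2$. For a favorable shift, Lemma C.5 shows that the nonzero eigenvalues of $G_s$ are at least $n^{-c}\delta$. The relative error is then at most $\exp(-n^{-c}\delta T)$, and Lemma C.3 gives the probability.

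Suppose $\delta<\varepsilon^2$. Use the layer with confidence parameter $\frac12$ and any fixed shift. Since $\lambda(1-\eta\lambda)^{2T}\le1/(\eta T)$ for $0\le\lambda\le1/\eta$, the squared relative error is at most $n^c/T$. ∎

Together with Theorem C.1, this proves Theorem 4.1.

### C.3 Formal statement and proof of Theorem 5.1

**Lemma C.8 (Approximate Newton directions).** *For every admissible problem there are a constant $\Lambda_1$ and a finite set $\mathcal P$ of polynomials with the following properties. First, $\|R(0)\|\le\Lambda_1$, and for all $u,v,v'$,*

$$\begin{gathered}\|u-u^\star\|_{L^2}\le\Lambda_1\|R(u)\|,\qquad\|R'(u)v\|\le\Lambda_1\|v\|_{C^k},\\ \|R''(u)[v,v']\|\le\Lambda_1\|v\|_{C^k}\|v'\|_{C^k}.\end{gathered}\tag{9}$$

*Second, whenever $r=\|R(u)\|\le\|R(0)\|$, some $p\in\mathcal P$ satisfies*

$$\|R'(u)(u-u^\star+rp)-R(u)\|\le r/4.\tag{10}$$

*Proof.* In the linear case take $\mathcal P=\{0\}$. In the semilinear case, for measurable $0\le b\le\Lambda$, put $A_bv=(-\Delta v+bv,\ v|_{\partial\Omega})$. With $e=u-u^\star$, we have

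$$R(u)=A_{\bar b}\,e,\qquad R'(u)=A_b,\qquad\text{where}\quad\bar b=\int_0^1F'(u^\star+te)\,dt,\quad b=F'(u).$$

**1. Stability.** On a bounded Lipschitz domain, harmonic extension is bounded from $L^2(\partial\Omega)$ to $H^{1/2}(\Omega)$ [16, Section 5]. For $d=1$ this is trivial. Write $v=v_1+v_0$, with $v_1$ harmonic and $v_0\in H^1_0(\Omega)$. Then $(-\Delta+b)v_0=(-\Delta+b)v-bv_1$. The energy estimate for $v_0$ gives, uniformly in $b$,

$$\|v\|_{H^{1/2}}\le C\|A_bv\|.\tag{11}$$

This proves the first bound in (9). The other two follow from the bounds on $F'$ and $F''$.

**2. Density.** We claim that $A_b$ maps the polynomials onto a dense subspace. Let $(\varphi,\psi)\in L^2(\Omega)\times L^2(\partial\Omega)$ be orthogonal to the image. By polynomial approximation in $C^2$, it is orthogonal to $A_bv$ for all $v\in C_c^\infty(\mathbb R^d)$. Extending $\varphi$ by zero, we obtain

$$-\Delta\varphi+b\varphi=-\psi\,dS\quad\text{in }\mathbb R^d.$$

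The right side lies in $H^{-1}(\mathbb R^d)$ by the trace theorem, so $\varphi\in H^1(\mathbb R^d)$. Since $\varphi$ vanishes outside the Lipschitz domain $\Omega$, it lies in $H_0^1(\Omega)$. It solves $(-\Delta+b)\varphi=0$ in $\Omega$, so $\varphi=0$. Then $\psi=0$ as well.

**3. Compactness.** If $r=0$, then $e=0$ and (10) is trivial. For $0<r\le\|R(0)\|$, consider the pairs $(b,\zeta)$ with $\zeta=(\bar b-b)e/r$. By (11), both $e$ and $e/r$ are bounded in $H^{1/2}$. Any sequence of them therefore has a subsequence along which both converge in $L^2$ and almost everywhere. Along it, $b$ and $\bar b$ converge boundedly almost everywhere, so $b$ and $\zeta$ converge in $L^2$. The pairs thus have compact closure in $L^2\times L^2$.

For each pair in the closure, Step 2 gives a polynomial $p$ with $\|A_bp-(\zeta,0)\|<\frac14$. For fixed $p$ this is an open condition on $(b,\zeta)$, because $p$ is bounded. So finitely many polynomials suffice. Finally,

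$$R'(u)(e+rp)-R(u)=r\big(A_bp-(\zeta,0)\big),$$

which gives (10). ∎

**Theorem C.9.** *There is $c_0=c_0(d,k)$ such that every admissible problem has a threshold $n_0$ with the following property. Let $n\ge n_0$, $0<\delta\le\frac12$ and $\kappa=(n/\delta)^{c_0}$. Train the checksum layer by $\theta_0=0$ and $\theta_{t+1}=\theta_t-\kappa^{-1}\nabla\mathcal L(\theta_t)$. With probability at least $1-\delta$,*

$$\|u_{\theta_t}-u^\star\|_{C^k(\overline\Omega)}\le\kappa\big(2^{-n}+e^{-t/\kappa^2}\big)\qquad\text{for all }t\ge0.$$

*Proof.* Fix a favorable shift, using Lemma C.3. Choose $\Pi=(n/\delta)^{c_1}$, with $c_1=c_1(d,k)\ge1$, so that $\Pi$ exceeds the prefactors in (4), (6) and (7). Set $\kappa=\Pi^6$. Take $n_0$ larger than $9$, $\Lambda$, $\Lambda_1$, the thresholds of the preceding lemmas, and the degrees and $L^2$ norms of all $p\in\mathcal P$. Write $r_t=\|R(u_{\theta_t})\|$.

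**1. Descent.** By (4) and (9), the map $\theta\mapsto R(u_\theta)$ has first derivative at most $\Pi^2$ and second derivative at most $\Pi^3$. Suppose $r_t\le r_0$, and recall that $r_0\le\Pi$. Then $\|\nabla\mathcal L(\theta_t)\|\le\Pi^2r_t$, so the residual norm is at most $2r_t$ on the segment from $\theta_t$ to $\theta_{t+1}$. On that segment, the Hessian of $\mathcal L$ has norm at most $3\Pi^4\le\kappa$. Hence

$$r_{t+1}^2\le r_t^2-\kappa^{-1}\|\nabla\mathcal L(\theta_t)\|^2.\tag{12}$$

By induction, $r_t$ is nonincreasing.

**2. A Polyak-type inequality [17].** Suppose $r=r_t\ge4\Pi^22^{-n}$. Let $u=u_{\theta_t}$, take $p$ from (10), and put

$$v=u-u_{\theta^\star}+rp.$$

By (7) and (9), $\|v\|_{L^2}\le3\Pi r$. By Lemma C.6(a), $v$ is a model function on $\Omega$. Lemma C.5 then gives $v=u_\vartheta$ on $\Omega$, with $\|\vartheta\|\le3\Pi^2r$. By (7), (9) and (10),

$$\|R'(u)v-R(u)\|\le r/4+\Pi^22^{-n}\le r/2.$$

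Thus $\langle\nabla\mathcal L(\theta_t),\vartheta\rangle=\langle R(u),R'(u)v\rangle\ge r^2/2$, and so $\|\nabla\mathcal L(\theta_t)\|\ge r/(6\Pi^2)$. Insert this in (12). Using monotonicity and $\kappa\ge72\Pi^4$, we obtain for every $t$

$$r_t\le4\Pi^22^{-n}+\Pi e^{-t/\kappa^2}.$$

**3. Uniform error.** By (4) and (6), every model function satisfies $\|u_\theta\|_{C^k}\le\Pi^2\|u_\theta\|_{L^2}$ on $\Omega$. Apply this to $u_{\theta_t}-u_{\theta^\star}$, and use (7) and (9):

$$\|u_{\theta_t}-u^\star\|_{C^k}\le\Pi2^{-n}+\Pi^3(r_t+2^{-n})\le6\Pi^52^{-n}+\Pi^4e^{-t/\kappa^2}.$$

Both prefactors are at most $\kappa$. ∎

**Corollary C.10 (Collocation).** *Consider an admissible linear problem with $\|Av\|^2=\mathbb E_x(A_xv)^2$, where the linear functionals $A_x$ satisfy $|A_xv|\le\Lambda\|v\|_{C^k}$. In the loss, replace this expectation by the average over a fixed set of $\lceil\kappa^3\rceil$ independent samples. Then Theorem C.9 holds with probability at least $1-2\delta$ and with prefactor $\kappa^2$ in place of $\kappa$.*

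*Proof.* Fix a favorable shift. Let $G$ and $\widehat G$ be the exact and sampled Hessians. Both vanish on $Z=\{\theta:u_\theta=0\text{ on }\Omega\}$ and have norm at most $\Pi^4$. By (6) and stability, $G\succeq\Pi^{-4}$ on $Z^\perp$.

Each sampled rank-one term has Frobenius norm at most $\Pi^4$, so $\mathbb E\|\widehat G-G\|_F^2\le\Pi^8/\kappa^3$. Hence $\widehat G\succeq\frac12\Pi^{-4}$ on $Z^\perp$, except with probability at most $4\Pi^{-2}\le\delta$.

Project $\theta^\star$ onto $Z^\perp$. Then (6) gives $\|\theta^\star\|\le2\Pi^3$. The iteration is

$$\theta_{t+1}-\theta^\star=(I-\widehat G/\kappa)(\theta_t-\theta^\star)+\rho/\kappa,$$

where $\rho\in Z^\perp$ and $\|\rho\|\le\Pi^42^{-n}$ by (7). It follows that $\|\theta_t-\theta^\star\|\le2\Pi^3e^{-t/\kappa^2}+2\Pi^82^{-n}$. Now apply (4) and (7). ∎

### C.4 Formal statement and proof of Corollary 5.2

Consider networks $u=\alpha\sum_ja_jH_j(\,\cdot\,;W)$. The $H_j$ are the third-hidden-layer activations of a fully connected tanh network with weights and biases $W$, and $\alpha$ is a fixed multiplier.

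**Corollary C.11.** *For each $d,k,n,\delta$, there are such a network of width at most $(n/\delta)^c$, a multiplier, a single learning rate and a random initialization with $a=0$, all independent of the problem, for which the following holds. On every admissible problem with $n\ge n_0$, run $T=\lceil n\kappa^2\rceil$ steps of gradient descent on $(a,W)$. With probability at least $1-\delta$, the final error in $C^k(\overline\Omega)$ is at most $3\kappa2^{-n}$.*

*Proof.* Write the checksum layer as $u_\theta=\sum_j\theta_j\phi_j$. Changing $\xi$ translates every $\phi_j$, which a network can reproduce by changing its first-layer biases. So it suffices to approximate the features for $\xi=0$ on $[-1,2]^d$.

**1. Representing the features.** Each $\phi_j$ is a sum of products of univariate, compactly supported, $C^{k+1}$ piecewise polynomials with knots on the tile grid. It is therefore a linear combination of at most $(n/\delta)^c$ functions

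$$\prod_{l=1}^d(x_l-t_l)_+^{m_l},\qquad k+2\le m_l\le n^c.$$

For $m>k$, the function $t^m(1+\tanh\lambda t)/2$ converges to $t_+^m$ in $C^k$ as $\lambda\to\infty$, with error $O(\lambda^{k-m})$.

Next, a polynomial of degree at most $m$ in each of $r$ variables is a locally $C^k$ limit of linear combinations of $(m+1)^r$ tanh neurons [18]. To see this, choose $b$ at which no derivative of tanh vanishes. Each monomial is then a multiple of a derivative of $\tanh(w\cdot x+b)$ with respect to $w$ at $w=0$, and this derivative is a limit of finite differences.

The first hidden layer can thus supply the factors $(x_l-t_l)^{m_l}$ and $\tanh\lambda(x_l-t_l)$, and the second can multiply them. At a fixed width $(n/\delta)^c$, this gives arbitrarily accurate $C^k$ approximations $\widetilde\phi_j$. In the third layer put $H_j=\tanh(\rho\widetilde\phi_j)$ with $\rho>0$ small. For every $\beta>0$, we obtain $W_0$ and $\rho$ such that

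$$\|\rho^{-1}H_j(\,\cdot\,;W_0)-\phi_j\|_{C^k([-1,2]^d)}\le\beta\quad\text{for all }j.$$

**2. Following the trajectory.** Put $\theta=\alpha\rho\,a$. In the coordinates $(\theta,W)$, the network is $\sum_j\theta_j\rho^{-1}H_j$, which does not involve $\alpha$. With learning rate $1/(\kappa\alpha^2\rho^2)$, gradient descent on $(a,W)$ becomes

$$\theta\leftarrow\theta-\kappa^{-1}\nabla_\theta\mathcal L,\qquad W\leftarrow W-(\kappa\alpha^2\rho^2)^{-1}\nabla_W\mathcal L.$$

The problem enters only through $R$. By Lemma C.8, the norms of $R(0)$, $R'$ and $R''$ are at most $n$. So, on bounded sets, these updates are bounded and Lipschitz in the parameters, and the $\theta$-update is Lipschitz in the $C^k$ features. The constants depend on neither the problem nor $\xi$.

We may therefore make two choices, each by induction over the $T$ steps and uniformly in the problem. First choose $\beta$ so small that the run with $W$ frozen at $W_0$ stays within $2^{-n-1}$ of the checksum layer's run in $C^k$. Then choose $\alpha$ so large that training $W$ changes the output by at most another $2^{-n-1}$. By Theorem C.9, the final error is at most $\kappa(2^{-n}+e^{-n})+2^{-n}\le3\kappa2^{-n}$. ∎
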